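# MergeSampler: Tight Bounds for Jointly Sampling Multiple Networks with an Accurate Matching Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People spread their friendships over several Online Social Networks (OSNs), so the graph of interest is the one obtained by merging them. A crawler cannot walk on this graph, because it learns that two accounts have the same owner only after crawling both. We determine how many accounts it must crawl. We assume a fixed number $g\ge2$ of networks with $N$ accounts each, uniform access to accounts, exact matching of crawled accounts, and a sufficiently small constant error.

For arbitrary graphs, the average degree of the merged graph costs $\Theta(N^{1-1/g})$ crawls. For maximum degree $\Delta\ge2$, its average local clustering coefficient costs $\Theta(N^{1-1/(2g-1)}+N(\Delta/N)^{1/(g-1)})$. We also give a tight worst-case bound for statistics of a random exploration of any fixed length. For merged graphs of bounded degree, a parameter that is stable under edits can be estimated with $N^{1-\Omega(1)}$ crawls for every $g$ if and only if it is local. Finally, for every constant $C$, there are pairs of bounded-degree expanders on which crawling 99% of all accounts cannot approximate the merged average distance or diameter within a factor $C$.

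## 1. INTRODUCTION

Research on social networks depends on crawled data, and a single OSN shows only part of each user's social circle. Shuai, Yang, Shen, Yu and Chen [18] therefore proposed to crawl several OSNs jointly, to match the crawled accounts, and to take the perfectly merged graph as the ground truth. They asked how many accounts must be crawled to preserve node attributes, degrees and clustering coefficients. They gave Chebyshev-type quality bounds for one sampler and left the average path length and the diameter as future work.

In this paper, we ask what the best possible crawler can achieve. Three difficulties arise.

**Hidden Alignment.** A crawler cannot jump from an account to its owner's other accounts. It must find them by chance, and a failure to find them does not show that they are absent. Even one step of a random walk on the merged graph is therefore unavailable.

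**Unbounded Degrees.** Most edges may belong to a few users, and one hub may affect the clustering coefficients of many others. The crawler must meet the same rare users in all networks at once.

**Global Metrics.** A shortest path may change networks many times, and the crawler must see both accounts at every change.

Table 1 summarizes our bounds, where $k=(g-1)q+1$ and $\ell=(g-1)(q-1)$.

**Table 1: Number of crawls for fixed $g$, fixed $q\ge2$ and small constant error.**

| Metric | One network | $g$ merged networks |
|---|---|---|
| Average degree, arbitrary graphs | $\Theta(N^{1/2})$ | $\Theta(N^{1-1/g})$ |
| Average clustering coefficient, $\Delta\ge2$ | $O(1)$ | $\Theta(N^{1-1/(2g-1)}+N(\Delta/N)^{1/(g-1)})$ |
| Hardest $q$-step statistic, $\Delta\ge q$ | $O(1)$ | $\Theta(N^{1-1/k}+N(\Delta/N)^{1/\ell})$ |
| Average distance, bounded-degree expanders | $N^{1-\Omega(1)}$ | more than $(2-\delta)N$ for $g=2$ and an expansion constant depending on $\delta$ |

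Our contributions, all for an accurate matching oracle, are the following.

- We design MergeSampler, which attains the bounds in the first three rows (Theorems 4 and 5), and we prove that no adaptive crawler does better (Theorem 1). In particular, the average degree of two merged networks costs the same order as that of one network.
- We characterize the stable parameters of bounded-degree graphs that allow a polynomial saving for every $g$ (Theorem 6). They are exactly the local ones. No other stable parameter allows such a saving when $g=2\Delta$, however cheap it is on one network.
- We answer the question of [18] on path lengths negatively, even for two expanders that are known to the crawler and almost fully crawled (Theorem 3).
- We prove that matching during the crawl can be polynomially better than matching afterward. For the clustering coefficient of two networks with $\Delta=\Theta(N^{2/3})$, the costs are $\Theta(N^{2/3})$ and $\Omega(N^{5/6})$, respectively (Theorem 2).

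Section 2 discusses earlier work. Section 3 defines the model and proves the lower bounds, and Section 4 presents MergeSampler. Section 5 proves the characterization, and Section 6 concludes.

## 2. RELATED WORK

Our access model formalizes the accurate-oracle scenario of [18]. Multigraph sampling [7] assumes that the layers share user IDs. Network reconciliation [13, 15] aligns graphs that are given in full, and the broken sample problem [11] concerns unmatched records without a graph.

For one network, the average degree costs $\Theta(\sqrt N)$ queries [5, 8], even when a query returns a whole friend list [19]. We use the degree ordering of Eden, Ron and Seshadhri [2], and the idea of reaching high-degree nodes through their neighbors [3, 19]. However, $s$ independent random edges of a sparse graph cost about $\sqrt{sN}$ queries [19], which is too many for our purpose. Our samples are dependent, and the main work is to control products of their covariances. Maehara and NT [14] study statistics of bounded random explorations in one graph.

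The closest results concern bounded-degree digraphs in which only outgoing edges can be queried. Czumaj, Peng and Sohler [1] use collisions to convert constant-query bidirectional testers into testers with $N^{1-\Omega(1)}$ outgoing-edge queries; see [6] for a related conversion to sample-based testers. Hellweg and Sohler [9] and Peng and Wang [16] show that testing for a subgraph with $k$ source components costs $\Theta(N^{1-1/k})$. For constant $\Delta$, Theorems 1 and 4 are analogues of these results. We go beyond them by treating unbounded degrees tightly, by proving a converse to the conversion, and by treating distances. The device of matching low-order counts in lower bounds comes from [12, 17].

## 3. LIMITS ON SAMPLING QUALITY

### 3.1 Sampling with an Accurate Matching Oracle

Let $G_1,\dots,G_g$ be simple undirected graphs, each on $N$ *accounts* with known IDs. An unknown *alignment* gives every account an owner, and no person owns two accounts in one network. Let $V$ be the set of owners, so $N\le|V|\le gN$. The *merged graph* $G$ on $V$ joins two persons if they are friends in some network.

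For a person $v$, let $S(v)$ be the set of networks in which $v$ has an account. Let $\Gamma_i(v)\subseteq V$ be the set of $v$'s friends in $G_i$, and let $d_i(v)=|\Gamma_i(v)|$. We write $\Gamma(v)=\bigcup_i\Gamma_i(v)$. The number $\Delta\in[1,N]$ is a known upper bound on all $d_i(v)$.

*Crawling* an account returns its attribute, the IDs of its friends, and the previously crawled accounts that have the same owner. A crawler may be adaptive and randomized, and it must succeed with probability at least $2/3$ on every instance. Its cost is the number of crawls. Implied constants may depend on $g$, $q$ and the error $\epsilon$, and $N$ is large.

**Definition 1.** Fix $q\ge1$ and a parent $a(t)<t$ for each $t=2,\dots,q$. Draw $v_1$ uniformly from $V$, and draw each $v_t$ uniformly from $\Gamma(v_{a(t)})$. The *record* of $v$ consists of $S(v)$, the attributes of $v$'s accounts, and the sets $\Gamma_i(v)$. A *$q$-step statistic* is $\mathbb E f$, where $f\in[0,1]$ is a function of $v_1,\dots,v_q$ and their records that is invariant under renaming persons. If $q\ge2$ and $v_1$ is isolated, we set $f=0$.

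The average local clustering coefficient is a 2-step statistic, with $f=|\Gamma(v_1)\cap\Gamma(v_2)|/(|\Gamma(v_1)|-1)$, and $f=0$ when $|\Gamma(v_1)|\le1$. For $q\ge2$, we put
$$k=(g-1)q+1,\qquad \ell=(g-1)(q-1),\qquad n_q=N^{1-1/k}+N(\Delta/N)^{1/\ell}.$$
A $q$-step statistic is to be estimated within $\pm\epsilon$. The average degree $\bar d$ of $G$ is to be estimated within $\pm\epsilon(1+\bar d)$.

### 3.2 Degrees, Clustering Coefficients and $q$-Step Statistics

We first remove adaptivity. A *tile* is a connected component of one network, and a *class* is an isomorphism class of tiles within one network. Given a rate $p_{\mathcal C}$ for each class $\mathcal C$, the *tile sample* keeps each tile independently at its rate. It shows the kept tiles and the alignment among them, up to isomorphism.

**Lemma 1.** *Fix networks with $O(1)$ classes and a crawler of cost $n\to\infty$. Suppose that every class has $p_{\mathcal C}=1$ or $p_{\mathcal C}|\mathcal C|\ge2n$. Then, for every alignment, the crawler's run on a randomly relabeled copy of the instance can be simulated from the tile sample, with failure probability $o(1)$.*

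**Proof.** When the crawler first touches a tile, map that tile by a uniformly random isomorphism onto a uniformly random unused kept tile of its class. Answer with the owners found there. Listing the kept tiles in random order, and then the discarded tiles in random order, gives a uniform permutation of the class. The simulation is therefore exact unless it needs a discarded tile. This requires a class with $p_{\mathcal C}<1$ to have fewer than $n$ kept tiles, which has probability $o(1)$. $\square$

A *gadget* is a set of tiles with prescribed owners, in which $s$ tiles are *switches*. A switch that is on has its prescribed owners. If it is off, each of its accounts gets a *private* owner, who has no other account. We take $M$ disjoint copies and pad each network to $N$ accounts with privately owned tiles. Under the even (odd) hypothesis, each copy independently turns on a uniformly random set of switches of even (odd) size.

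Write a function of the switches as a multilinear polynomial on $\{0,1\}^s$. Its means under the two hypotheses then differ by $\pm2^{1-s}$ times its *top coefficient*, the coefficient of the product of all $s$ variables.

**Lemma 2.** *Suppose that there are $O(1)$ classes, that each class containing a switch has $\Omega(N)$ tiles, and that $NM^{-1/s}\to\infty$. Then identifying the hypothesis with probability $0.6$ costs $\Omega(NM^{-1/s})$ crawls.*

**Proof.** Use rate $p=(100M)^{-1/s}$ for classes containing switches and rate 1 for the others. Every proper subset of the switches of a copy has the same distribution under both hypotheses. Some copy has all its switches kept with probability at most $Mp^s=0.01$. Hence the two tile samples have total variation distance at most $0.01$. Lemma 1 applies to crawlers of cost $cpN$ for a small constant $c$. $\square$

Let $F_q$ be the $q$-step statistic with $a(t)=1$ for all $t$, in which $f$ indicates that $v_1,\dots,v_q$ are distinct and each has $g$ accounts.

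**Theorem 1.** *Fix $g,q\ge2$. For a sufficiently small constant $\epsilon>0$:*

1. *The average degree costs $\Omega(N^{1-1/g})$ crawls, even when $\Delta=1$.*
2. *For $\Delta\ge q$, the statistic $F_q$ costs $\Omega(n_q)$ crawls.*
3. *For $\Delta\ge2$, the average clustering coefficient costs $\Omega(n_2)$ crawls.*

**Proof.** In each construction, Chebyshev's inequality over the independent copies shows that the metric separates the hypotheses by a constant with probability at least $0.99$. Lemma 2 then gives the bound.

*Average degree.* Network $j$ has one switch, the edge $vx_j$, where $x_1,\dots,x_g$ are distinct persons. Take $M=\lfloor N/2\rfloor$. The number of merged edges does not depend on the switches. The person $v$ exists exactly when some switch is on, so the number of persons in a copy has top coefficient $\pm1$. Here $s=g$.

*First term for $F_q$.* Network 1 has a star on $q$ persons, each of whom has an isolated account in every other network. All these tiles are switches, so $s=k$. Take $M=\lfloor N/q\rfloor$. A copy contributes to $F_q$ only when all its switches are on, and it then contributes $\Omega(1/N)$. Thus $F_q$ is zero under one hypothesis and $\Omega(1)$ under the other.

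*First term for clustering.* Network 1 has the path $u$–$v$–$w$, and every other network has the edges $uw$ and $vx$. All $2g-1$ tiles are switches. Take $M=\lfloor N/4\rfloor$. Let $\alpha$, $\beta$ and $\gamma$ indicate, respectively, that the path, some copy of $uw$, and some copy of $vx$ is on. The clustering coefficients in a gadget sum to $\alpha\beta(3-2\gamma/3)$, whose top coefficient is $\pm2/3$. The number of persons is a polynomial of degree at most $g<2g-1$, so its mean is the same under both hypotheses.

*Second terms.* The second term of $n_q$ exceeds the first only when $\Delta>N^{g/k}$, so assume this. Let $D=\min(\Delta,\lfloor N/M_0\rfloor)$ for a large constant $M_0$, and take $M=\lfloor N/(D+q)\rfloor$. Then $M_0/2\le M=o(N)$.

For $F_q$, network 1 has a complete bipartite graph between $q-1$ hubs and $D$ spokes. Every hub and spoke has an isolated account in each other network. Only the $\ell$ isolated accounts of the hubs are switches, and we pad with isolated accounts. The spokes of a copy contribute $\Omega(D/N)$ when all switches are on, and zero otherwise. All hubs together contribute $o(1)$.

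For clustering, network 1 has a $K_{2,D}$ with hubs $u,w$. Every other network has the edge $uw$ as a switch and is padded with isolated edges. There are $g-1$ switches. The spokes have coefficient 1 if some switch is on, and 0 otherwise. The hubs contribute $o(1)$, and $|V|=gN-o(N)$.

In both cases, $NM^{-1/s}=\Omega(N(\Delta/N)^{1/\ell})$. $\square$

### 3.3 Separate Sampling

Call a crawler *separate* if it consults the matching oracle only after all its crawls. It may still adapt to the friend lists.

**Theorem 2.** *Let $g=2$. For infinitely many $N$ and some $\Delta=\Theta(N^{2/3})$, a separate crawler needs $\Omega(N^{5/6})$ crawls to estimate the average clustering coefficient within $1/10$.*

**Proof.** For a prime $z$, let $G_2$ be the point–plane incidence graph of projective 3-space over $\mathbb F_z$. It has $N=2(z^3+z^2+z+1)$ vertices and degree $\Delta=z^2+z+1$. The nontrivial singular values of its incidence matrix equal $z$. Let $G_1$ consist of $M=\lfloor N/(\Delta+2)\rfloor=\Theta(z)$ copies of $K_{2,\Delta}$, padded with isolated accounts.

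Independently for each copy, identify one hub with a point and the other with a plane. Under the first hypothesis, these form a uniform incident pair. Under the second, they are independent and uniform. All other accounts are private. The chosen points and planes are distinct with probability $1-O(M^2/N)=1-o(1)$, so conditioning on this event has a negligible effect.

Under the first hypothesis, every spoke has coefficient 1, and the average is $1/2-o(1)$. Under the second, a pair is incident with probability $O(1/z)$. Since $G_2$ is bipartite, the average is then $o(1)$ with probability $1-o(1)$.

Fix the crawler's coins. The set $A$ of accounts that it crawls in $G_2$ is then fixed; let $|A|\le pN$. By the expander mixing lemma [10], both accounts of a pair lie in $A$ with probability $O(p^2+p/z)$ under either hypothesis. Each account alone is uniform under both. Hence the observations of one pair have total variation distance $O(p^2+p/z)$. The total over all pairs is $O(zp^2+p)$, which is small if $p\le cN^{-1/6}$ for a small constant $c$. $\square$

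By Theorem 4 below, a joint crawler needs only $O(N^{2/3})$ crawls at this degree bound.

### 3.4 Average Distance and Diameter

A graph is a *$\lambda$-expander* if every set $U$ of at most half its vertices has at least $\lambda|U|$ outgoing edges.

In one bounded-degree expander, the average distance is easy to approximate. Balls grow geometrically until they contain half the vertices, and their complements then shrink geometrically. A breadth-first search from $u$ that stops after $N^{1-\gamma}$ vertices therefore determines the mean distance from $u$ within $O(\gamma\log N+1)$. All these means are $\Theta(\log N)$, so a constant number of random roots gives a $(1+\epsilon)$-approximation when $\gamma$ is small. For two merged expanders, this fails.

**Theorem 3.** *For every $C>1$ and $\delta\in(0,1)$, there is $\lambda>0$ such that the following holds for infinitely many $N$. There are two $\lambda$-expanders $G_1,G_2$ of maximum degree 3 on which no crawler of cost at most $(2-\delta)N$ approximates the average distance, or the diameter, of $G$ within a factor $C$. This holds even if the crawler knows $G_1$ and $G_2$ and is promised that $G$ is connected.*

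**Proof.** We hide a sparse system of shortcuts in the alignment and show that its wiring cannot be learned. Let $B=\lceil8/\delta\rceil$. We will choose a large integer $z$, and then a large multiple $L$ of $B$. Logarithms written $\log$ have base 2.

*Step 1: construction.* Take a graph from a fixed family of 3-regular expanders [10], and subdivide each edge with $L$ new vertices. The result is a $\lambda$-expander with $\lambda=\Omega(1/L)$. Both networks are copies of it. Divide the new vertices into *blocks*, each a path of $B$ consecutive vertices. Each network has $b=\Theta(N)$ blocks.

Let $J$ be the largest power of two with $J^{z+3}\le N$. Put $\beta=\delta/(8B)$ and $\tau=\lceil2\beta^{-2}\ln N\rceil$. Take $J^z$ complete binary trees, each with $J$ out-leaves and $J$ in-leaves. A *wiring* $\pi$ is a bijection from all out-leaves to all in-leaves. Join each out-leaf $x$ to $\pi(x)$ by a *wire*, a path whose interior nodes have levels $1,\dots,2\tau+1$.

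The resulting *core* is bipartite, has maximum degree 3, and has $h=O(J^{z+1}\tau)=o(N)$ nodes. Assign its two sides to the two networks. A *placement* gives each core node its own block and, within that block, a distinct account, or *port*, for each incident core edge. The two ports of a core edge get the same owner. All other accounts are private. We choose the placement uniformly.

*Step 2: a fast wiring.* Index the trees by $[J]^z$. Wire out-leaf $j$ of $(x_1,\dots,x_z)$ to in-leaf $x_1$ of $(x_2,\dots,x_z,j)$. Every tree then reaches every other through $z$ wires. So any two accounts in used blocks are within distance $C_1\log N$ in $G$, where $C_1$ depends only on $z$ and $\delta$.

By expansion, every account has at least $J^3$ blocks within distance $c_0L\log J$, for an absolute constant $c_0$. Each network contains at least $J^{z+1}$ core nodes. The probability that none of these $J^3$ blocks is used is thus at most $\exp(-J^{z+4}/N)=\exp(-\Omega(J))$. By a union bound, with probability $1-o(1)$,
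$$\operatorname{diam}G\le(2c_0L/z+C_1)\log N<\frac{L}{5C^2}\log N,\tag{1}$$
where the last inequality holds by our choice of $z$ and then $L$.

*Step 3: a slow wiring.* Wire every tree to itself. Each core component now has $\sigma=O(J\tau)$ nodes, and $h\sigma/b=o(1)$.

For blocks or single accounts $X,Y$ in one network, put $\omega(X,Y)=4^{-\operatorname{dist}(X,Y)/L}$, with distance measured in that network. Put $\omega=0$ across networks. A ball of radius $\rho$ has $O_L(2^{\rho/L})$ accounts. Hence $\sum_Y\omega(X,Y)\le A$ for a constant $A$, whether $Y$ ranges over blocks or over accounts.

A shortest path in $G$ between the owners of accounts $x,y$ consists of network edges and zero-length transfers between paired ports. Let $e_1$ be the core node at which its first transfer starts. Let $l_1$ be the node at which its last transfer in the same core component ends. Repeating this on the rest of the path gives pairs $(e_1,l_1),\dots,(e_j,l_j)$ in distinct components, with $j\ge0$. Identifying nodes with their blocks, we have
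$$4^{-\operatorname{dist}_G(x,y)/L}\le\omega(x,e_1)\,\omega(l_1,e_2)\cdots\omega(l_j,y).$$
Any $i$ given nodes occupy $i$ given blocks with probability at most $(2/b)^i$, and each pair $(e,l)$ has at most $h\sigma$ choices. Summing from right to left gives
$$\mathbb E\sum_y4^{-\operatorname{dist}_G(x,y)/L}\le A\sum_{j\ge0}(4Ah\sigma/b)^j\le2A.$$
So the expected number of accounts within distance $(L/4)\log N$ of $x$ is at most $2A\sqrt N$. By Markov's inequality, the average distance is at least $(L/5)\log N$ with probability $1-o(1)$. In view of (1), a factor-$C$ approximation of either metric distinguishes the two wirings.

*Step 4: two wires have a hidden level.* Fix the crawler's coins, any wiring, and two wires. Call a level *hidden* if the crawler crawls none of the four ports that these wires have at that level. We claim that a hidden level exists with probability at least $1-4N^{-2}$.

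Condition on the placement of all nodes except the $4\tau+2$ interior nodes of the two wires. A *slot* is an ordered pair of distinct accounts in a block not yet used. Each network has at most $BN$ slots. Place the remaining nodes in independent uniform slots of their networks. They fall in distinct blocks with probability $1-o(1)$, and conditioning on this gives the true distribution.

When an account is crawled, *inspect*, in a fixed order, all uninspected slots containing it, and reveal the nodes placed there. This determines the oracle's answer. When the crawler stops, or the answers fit no valid placement, inspect the remaining slots in a fixed order.

The *rank* of a node is the position of its slot in the inspection order of its network. The ranks determine the whole run and hence the slots. The map from slot assignments to rank vectors is thus a bijection, so the ranks are independent and uniform.

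Each network contains at least $\tau$ levels. With probability at least $1-2(1-\beta^2)^\tau$, each network therefore has a level whose two ranks are among the last $\lceil\delta N/8\rceil$. After conditioning on distinct blocks, the failure probability is at most $4N^{-2}$.

When the crawler stops, some network has at least $\delta N/2$ uncrawled accounts. At most $N/L+o(N)$ of them lie outside the blocks that contain slots. Such a block with $u$ uncrawled accounts has at least $u-1$ uninspected slots. So this network has at least
$$\delta N/2-N/L-N/B-o(N)\ge\lceil\delta N/8\rceil$$
uninspected slots, and the claim follows.

*Step 5: rewiring.* Let $\pi'$ be obtained from $\pi$ by exchanging the in-leaves of the two wires. Given a placement for $\pi$ with a hidden level, exchange the slots of the two wires at all levels after the first hidden one. Regard the result as a placement for $\pi'$.

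Only two identifications of accounts change, and each involves an uncrawled port. Hence the crawler's transcript and the first hidden level are unchanged, and the same rule inverts the map. The transcript distributions under $\pi$ and $\pi'$ are therefore within total variation distance $4N^{-2}$.

The fast and slow wirings differ by at most $N$ exchanges. Their transcript distributions are thus within distance $4/N$, and the crawler cannot distinguish them. $\square$

## 4. MERGESAMPLER

MergeSampler works in two phases. It first searches cheaply for persons whose accounts collide in the samples. It then examines the friend lists of only a constant number of them. Below, $K$ is a large constant. We bound expected costs, which become worst-case bounds by stopping at a large multiple of the expectation. If a sampling rate exceeds 1, we crawl everything.

### 4.1 Sampling for $q$-Step Statistics

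**Theorem 4.** *Fix $g,q\ge2$ and $\epsilon>0$. Every $q$-step statistic can be estimated with $O(n_q)$ crawls. For $q=1$, the cost is $O(N^{1-1/g}+\Delta)$, and it is $O(N^{1-1/g})$ if $f$ ignores the friend lists. The last bound also suffices to estimate $|V|$ within $\epsilon N$.*

**Proof.** Let $Z=|V|\,\mathbb Ef$. It suffices to estimate $Z$ within an arbitrarily small constant multiple of $N$, since $|V|$ itself is the case $q=1$, $f=1$.

*Step 1: removing the dependence on absent accounts.* A tuple $\mathbf v=(v_1,\dots,v_q)$ *follows the route* $\mathbf i\in[g]^q$ if $i_1\in S(v_1)$ and $v_t\in\Gamma_{i_t}(v_{a(t)})$ for all $t\ge2$. For such a tuple, put
$$b_t=\max\{d_{i_t}(v_{a(t)}),\,d_{i_{a(t)}}(v_{a(t)})\},\qquad w(\mathbf v)=\prod_{t\ge2}b_t^{-1}.$$
Let $R_t=\{i_t\}\cup\{i_s:a(s)=t\}$ be the set of networks that the route uses at $v_t$. For $\mathbf T=(T_1,\dots,T_q)$ with $R_t\subseteq T_t\subseteq S(v_t)$, define
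$$\phi_{\mathbf T}(\mathbf v)=f_{\mathbf T}(\mathbf v)\,\mathbf 1[i_1=\min T_1]\prod_{t\ge2}\frac{b_t\,\mathbf 1\big[i_t=\min\{j\in T_{a(t)}:v_t\in\Gamma_j(v_{a(t)})\}\big]}{\big|\bigcup_{j\in T_{a(t)}}\Gamma_j(v_{a(t)})\big|}.$$
Here $f_{\mathbf T}$ is $f$ evaluated with the $t$-th record restricted to $T_t$, or zero if the restricted records are inconsistent. Both networks in the definition of $b_t$ belong to $T_{a(t)}$, so $0\le\phi_{\mathbf T}\le1$.

Suppose that $T_t=S(v_t)$ for all $t$. Then each possible exploration satisfies the indicators for exactly one route. For that route, $w\phi_{\mathbf T}$ equals $f$ times the probability of the exploration given $v_1$. Now put
$$\psi_{\mathbf T}=\sum_{\mathbf R\subseteq\mathbf T'\subseteq\mathbf T}(-1)^{\sum_t|T_t\setminus T'_t|}\phi_{\mathbf T'},$$
where inclusions are coordinatewise. Then $|\psi_{\mathbf T}|\le2^{gq}$, and Möbius inversion gives
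$$Z=\sum_{\mathbf i}\sum_{\mathbf T\supseteq\mathbf R}Z_{\mathbf i,\mathbf T},\qquad Z_{\mathbf i,\mathbf T}=\sum_{\substack{\mathbf v\text{ follows }\mathbf i\\ T_t\subseteq S(v_t)\ \forall t}}w(\mathbf v)\,\psi_{\mathbf T}(\mathbf v).$$
There are $O(1)$ terms. The value $\psi_{\mathbf T}(\mathbf v)$ is determined by crawling the accounts specified by $\mathbf T$ and all their friends. Algorithm 1 estimates one term.

---
**Algorithm 1** MergeSampler for a $q$-step statistic

**Input:** $\mathbf i$, $\mathbf T$, and $p=K(N^{-1/k}+(\Delta/N)^{1/\ell})$; for $q=1$, $p=KN^{-1/g}$
**Output:** An estimate of $Z_{\mathbf i,\mathbf T}$

1. For each pair $(t,j)$ with $j\in T_t$, except the pairs $(t,i_t)$ with $t\ge2$, crawl an independent *pool* that contains each account of $G_j$ independently with probability $p$. Let $\kappa$ be the number of pools.
2. Start a particle at each person $v_1$ found in all pools $(1,j)$.
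3. For $t=2,\dots,q$, each particle picks one friend $v_t$ of $v_{a(t)}$ in $G_{i_t}$, each friend having probability $1/b_t$, and dies with the remaining probability. It crawls the chosen account, and dies unless $v_t$ is found in all pools $(t,j)$.
4. Let $\mathcal S$ be the set of survivors. Evaluate $\psi_{\mathbf T}$ on $K$ independent uniform members of $\mathcal S$.
5. Return $|\mathcal S|p^{-\kappa}$ times their mean, or zero if $\mathcal S$ is empty.

---

*Step 2: cost.* The expected cost is $O(pN+\Delta)$. For $q\ge2$, we have $\Delta\le N(\Delta/N)^{1/\ell}$, so this is $O(n_q)$. If $q=1$ and $f$ ignores friend lists, line 4 needs no crawls.

*Step 3: congestion.* For the analysis, draw an independent trajectory from every account of $G_{i_1}$ by the rule of line 3, ignoring the pools. A trajectory also stops if an account that it needs does not exist. Let $\mu_t(z)$ be the expected number of trajectories with $v_t=z$.

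We have $\mu_1\le1$, and we claim that $\mu_t(z)\le d_{i_t}(z)$ for $t\ge2$. For $y\in\Gamma_{i_t}(z)$, induction gives $\mu_{a(t)}(y)\le\max\{1,d_{i_{a(t)}}(y)\}$, which is at most the value of $b_t$ at $y$. Hence each such $y$ contributes at most 1 to $\mu_t(z)$, proving the claim. Since $\sum_z\mu_t(z)\le N$, we obtain
$$\sum_z\mu_t(z)^2\le\Delta N.\tag{2}$$

*Step 4: error.* Let $X=p^{-\kappa}\sum_{\mathbf v\in\mathcal S}\psi_{\mathbf T}(\mathbf v)$. A complete trajectory that has the required accounts survives with probability $p^\kappa$, so $\mathbb EX=Z_{\mathbf i,\mathbf T}$.

There are at most $k$ pools, and at most $\ell$ of them have $t\ge2$. Given two trajectories with different roots, their survival events are independent unless they share $v_t$ for some $t\ge2$. In that case, both survive with probability at most $p^{2\kappa-\ell}$. By (2),
$$\operatorname{Var}X=O(Np^{-k}+\Delta Np^{-\ell})=O(N^2/K).$$
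For $q=1$, only the first term occurs, with $k=g$. Finally, $\mathbb E|\mathcal S|p^{-\kappa}\le N$, so the subsampling in line 4 adds an expected absolute error of $O(N/\sqrt K)$. A large $K$ completes the proof. $\square$

Together with Theorem 1, this shows that the clustering coefficient can be estimated with $o(N)$ crawls exactly when $\Delta=o(N)$.

### 4.2 Sampling for the Average Degree

The degree is an unbounded function, so it needs a different first phase. Let $m_i$ be the number of edges of $G_i$, and let $M=N+\sum_im_i$.

Within one network, order the accounts by degree, breaking ties by ID, and write $\prec$ for this order. Let $d^+(w)$ and $d^-(w)$ count the later and earlier friends of $w$. Then $d^+(w)\le\sqrt{2m_i}$.

Following [2], pick a uniform account $w$ and a uniform friend $x$, and return $Nd(w)\mathbf 1[w\prec x]$, or zero if $w$ is isolated. This has mean $m_i$ and second moment at most $N(2m_i)^{3/2}$. Hence $O(\sqrt N)$ repetitions estimate $m_i$ within any fixed multiple of $M$. We may therefore assume that we know a number $D\ge1$ within a factor 2 of $M/N$.

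---
**Algorithm 2** Degree-biased sampling of one network $G_i$

**Input:** $D$ and $p=KN^{-1/g}$
**Output:** Tokens placed on crawled accounts

1. Crawl each account independently with probability $p$, and call it a *seed*.
2. For each seed $w$, select and crawl each friend $x$ independently with probability $1/D$.
3. For each selected pair with $w\prec x$, toss a fair coin. On heads, put a token on $x$. On tails, crawl uniform friends of $x$ until some $y\prec x$ appears, and put a token on $y$.

---

Let $r=p/(2D)$. In expectation, an account $v$ receives $rd^-(v)$ tokens from heads and $rd^+(v)$ from tails. For $d(v)>0$, let $Y(v)$ be its number of tokens divided by $rd(v)$, so $\mathbb EY(v)=1$. The expected number of searches at $x$ is $rd^-(x)$, and each has expected cost $d(x)/d^-(x)$. The total expected cost is thus $O(pN+pm_i/D)=O(pN)$.

**Lemma 3.** *Fix $\eta\in(0,1)$. There are random variables $0\le Y'(v)\le Y(v)$ and numbers $c(u,v)\ge0$ such that $\operatorname{Cov}(Y'(u),Y'(v))\le c(u,v)$,*
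$$\sum_vd(v)\,\mathbb E[Y(v)-Y'(v)]\le4\eta m_i,\tag{3}$$
*and, for $1\le j\le g$,*
$$\sum_{u,v:\ d(u),d(v)\ge\eta D}d(u)d(v)\,c(u,v)^j=O_\eta(M^2/K).\tag{4}$$

**Proof.** Call $x$ *poor* if $d^-(x)<\eta d(x)$. Define $Y'$ like $Y$, but omit the tokens created by pairs $(w,x)$ with $x$ poor. The expected number omitted is $2r\sum_{x\text{ poor}}d^-(x)\le4r\eta m_i$, which gives (3).

Let $\rho_w(v)$ be $2D$ times the expected number of retained tokens that $w$ puts on $v$, given that $w$ is a seed. Then
$$\rho_w(v)=\mathbf 1[v\text{ is a later friend of }w\text{ and is not poor}]+\sum_x\frac1{d^-(x)},$$
where $x$ ranges over the non-poor accounts that are later friends of both $w$ and $v$. The indicator is at most $d(v)/d(w)$. The sum has at most $d(v)$ terms, each at most $1/(\eta d(w))$. Together with the token counts above, this gives
$$\sum_w\rho_w(v)\le d(v),\qquad\sum_v\rho_w(v)\le2d^+(w),\qquad\rho_w(v)\le\frac{2d(v)}{\eta d(w)}.\tag{5}$$

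Different seeds act independently. Given a seed, its pairs act independently, and each creates at most one token. We may therefore take
$$c(u,v)=\frac{\gamma(u,v)}p+\frac{\mathbf 1[u=v]}{rd(v)},\qquad\gamma(u,v)=\sum_w\frac{\rho_w(u)\rho_w(v)}{d(u)d(v)}\le1.$$
It suffices to prove (4) for each of the two summands of $c$. Note that $Np^j\ge K$ and $p\sqrt N\ge K$.

The diagonal summand contributes $r^{-j}\sum_vd(v)^{2-j}$. For $j=1$, this is $O(M^2/(Np))$. For $j\ge2$, it is at most $r^{-j}N(\eta D)^{2-j}=O_\eta(M^2/(Np^j))$.

For $j=1$, the summand $\gamma/p$ contributes at most
$$\frac4p\sum_wd^+(w)^2=O\Big(\frac{m_i^{3/2}}p\Big)=O\Big(\frac{M^2}{p\sqrt N}\Big).$$
For $j\ge2$, use $\gamma^j\le\gamma^2$ and exchange the order of summation:
$$\sum_{u,v}d(u)d(v)\gamma(u,v)^2=\sum_{w,w'}A(w,w')^2,\qquad A(w,w')=\sum_u\frac{\rho_w(u)\rho_{w'}(u)}{d(u)}.$$
By (5), $A(w,w')\le4d(w')/(\eta d(w))$. Since $A$ is symmetric, $A\le4/\eta$. Also by (5), $\sum_{w,w'}A(w,w')\le2m_i$. The contribution is therefore at most $8m_i/(\eta p^j)=O_\eta(M^2/(Np^j))$. $\square$

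**Theorem 5.** *Fix $g\ge2$ and $\epsilon>0$. For arbitrary networks, the average degree of $G$ can be estimated with $O(N^{1-1/g})$ crawls.*

**Proof.** Theorem 4 estimates $|V|$, and $M\le N+g|E(G)|$. By inclusion–exclusion, it thus suffices to estimate, for each nonempty $S\subseteq[g]$, the number of edges common to all networks in $S$, within an arbitrarily small constant multiple of $M$. The case $|S|=1$ was handled above.

Let $s=|S|\ge2$. For a person with accounts in all of $S$, put
$$h(v)=\Big|\bigcap_{i\in S}\Gamma_i(v)\Big|,\qquad e(v)=\min_{i\in S}d_i(v).$$
The number of common edges is $\frac12\sum_vh(v)$. Call $v$ *balanced* if $e(v)\ge\eta\max\{D,\max_{i\in S}d_i(v)\}$. Since $h\le e$, unbalanced persons contribute at most $\eta(ND+2\sum_im_i)\le4\eta M$ to the sum. From now on, all sums range over balanced persons.

*First phase.* Run Algorithm 2 independently in each network of $S$. Consider
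$$X=\sum_vh(v)\prod_{i\in S}Y_i(v),\qquad X'=\sum_vh(v)\prod_{i\in S}Y_i'(v).$$
Then $\mathbb EX=\sum_vh(v)$. Independence, the bound $h\le d_i$, and (3) give $\mathbb E|X-X'|\le4\eta M$. Moreover, since $\mathbb EY_i'\le1$,
$$\operatorname{Var}X'\le\sum_{\emptyset\ne I\subseteq S}\sum_{u,v}h(u)h(v)\prod_{i\in I}c_i(u,v)\le\sum_{\emptyset\ne I\subseteq S}\sum_{i\in I}\sum_{u,v}d_i(u)d_i(v)\,c_i(u,v)^{|I|}.$$
By (4), this is $O_\eta(M^2/K)$. Choosing $\eta$ small and then $K$ large makes $X$ as accurate as required.

*Second phase.* The crawler does not know $h$, so it must still estimate $X$. It does know every nonzero weight $W(v)=e(v)\prod_{i\in S}Y_i(v)$, and whether that person is balanced, because the accounts concerned have been crawled and matched. The total weight $W$ satisfies $\mathbb EW\le2M$. If $W=0$, then $X=0$.

Otherwise, draw $v$ with probability $W(v)/W$. In each network of $S$, independently select and crawl each friend of $v$ with probability $e(v)^{-1/s}$. Let $Q$ be the number of persons selected in all $s$ networks. Then $Q$ is binomial with parameters $h(v)$ and $1/e(v)$, so $\mathbb EQ^2\le2$. Given the first phase, $WQ$ has mean $X$.

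The average of $K$ repetitions therefore differs from $X$ by $O(M/\sqrt K)$ in expectation. Since $v$ is balanced, one repetition has expected cost at most $s\,e(v)^{1-1/s}/\eta=O(N^{1-1/g})$. $\square$

## 5. CHARACTERIZATION OF ESTIMABLE METRICS

In this section, $\Delta\ge2$ is a constant that bounds the degree of the *merged* graph. Let $P$ be an isomorphism-invariant parameter, with values in $[0,1]$, of graphs of maximum degree at most $\Delta$.

**Definition 2.** $P$ is *stable* if adding an edge or an isolated vertex to an $n$-vertex graph changes $P$ by $O(1/n)$. It is *local* if, for every $\epsilon>0$, there are $r,\eta,n_0$ with the following property. Whenever two graphs have the same order $n\ge n_0$, and the distributions of the $r$-ball around a uniform vertex are within total variation distance $\eta$, their values of $P$ differ by at most $\epsilon$.

Locality is the usual criterion for estimating a parameter of one network with a constant number of queries; see [4].

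**Theorem 6.** *For a stable parameter $P$, the following are equivalent.*

*(a) $P$ is local.*

*(b) For every $g\ge2$ and $\epsilon>0$, there is $\delta>0$ such that $P(G)$ can be estimated within $\epsilon$ with $O(N^{1-\delta})$ crawls.*

*(c) Statement (b) holds for $g=2\Delta$.*

**Proof.** *(a) implies (b).* Explore $G$ along the complete $\Delta$-ary tree of depth $r$. The records show whether the exploration covers the $r$-ball of $v_1$ and, if so, what its type is. For a non-isolated root, the covering probability is a known positive constant that depends only on the type. Hence Theorem 4 estimates $|V|$ and the distribution of $r$-balls to any constant accuracy with $O(N^{1-\delta})$ crawls.

Output $P(G')$ for any graph $G'$ of maximum degree at most $\Delta$ that is consistent with these estimates. After padding the smaller of $G$ and $G'$ with isolated vertices, stability and locality show that this value is close to $P(G)$.

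Clearly (b) implies (c).

*(c) implies (a).* Suppose that $P$ is not local. Then there are $\epsilon>0$ and pairs of graphs $G,G'$ of equal order $n\to\infty$ such that $|P(G)-P(G')|>\epsilon$, while their $r$-ball distributions differ by $o(1)$ for every fixed $r$.

Suppose also that (c) holds. Taking a median of repeated runs gives a crawler with error $\epsilon/4$, failure probability $o(1)$, and cost $O(N^{1-\delta}\log N)$. Fix an integer $s\ge1/\delta$, and then a small constant $\theta>0$.

*Step 1: splitting the graphs into networks.* Color the edges with $2\Delta$ colors in rounds. In each round, every uncolored edge picks a uniform color, and keeps it unless an adjacent edge has or picks that color. It succeeds with probability at least $1/\Delta$. After a constant number of rounds, at most $\theta n$ edges are uncolored with probability at least $0.9$. Delete these edges, and let network $i$ consist of all $n$ persons and the edges of color $i$. This turns $G,G'$ into instances $I,I'$ whose tiles are single edges and single accounts.

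A *pattern* $H$ is an isomorphism type of a set of at most $s$ such tiles, with an alignment, that is connected through shared owners and has merged degree at most $\Delta$. Write $|H|$ for its number of tiles, and $t_H(I)$ for the number of tile sets of type $H$ in $I$.

The count $t_H(I)$ is a sum over persons of bounded terms, each depending only on a ball of constant radius and the random choices in it. Its variance is thus $O(n)$, and its mean divided by $n$ is a fixed linear function of the ball distribution. We can therefore fix colorings with at most $\theta n$ deletions and $t_H(I)-t_H(I')=o(n)$ for all $H$.

*Step 2: making the counts equal.* When patterns are ordered by size, the matrix $U=(t_H(H'))_{H,H'}$ is triangular with unit diagonal. Hence the vector of count differences equals $Uz$ for an integer vector $z$ with entries $o(n)$. Add $z_H$ disjoint copies of $H$ to $I'$ if $z_H>0$, and $-z_H$ copies to $I$ otherwise. All pattern counts now agree exactly.

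Next, add $\lceil\theta n\rceil$ disjoint *noise copies* of every pattern to both instances. Pad all networks with private isolated accounts to a common size $N=(1+O(\theta))n$. The single-tile counts agree, so corresponding networks of $I$ and $I'$ are isomorphic and receive the same padding. Every class has $\Omega(N)$ tiles. For small $\theta$, stability keeps the values of $P$ more than $3\epsilon/4$ apart.

Let $p=N^{-1/(s+1/2)}$. The crawler costs $o(pN)$. By Lemma 1, the tile samples of $I$ and $I'$ at rate $p$ can be distinguished with probability $1-o(1)$. We obtain a contradiction by coupling them to agree with probability $\Omega(1)$.

*Step 3: coupling.* Since $Np^{s+1}\to0$, with probability $1-o(1)$ every connected component of either sample is a pattern. A sample is then determined by its number of components of each type.

First sample the two instances independently, leaving out the noise copies. Let $X_H$ count the tile sets of type $H$ in the first sample, and let $Y_H$ count its components of that type. Define $X'_H,Y'_H$ likewise for the second sample. The variables $X_H$ and $X'_H$ have equal means. Their variances are $O(Np^{|H|})$, because each copy of $H$ meets $O(1)$ others.

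When all components are patterns, $Y=U^{-1}X$. So $Y_H$ is a fixed linear combination of the $X_{H'}$ with $|H'|\ge|H|$. By Chebyshev's inequality, there is a constant $A$ such that, with probability at least $1/2$,
$$|Y_H-Y'_H|\le A\sqrt{Np^{|H|}}\quad\text{for all }H.\tag{6}$$

Now consider the noise copies. Reveal which of them are partly, but not wholly, kept, together with their kept tiles, using the same outcome in both instances. With probability $1-o(1)$, at least $\theta n/2$ copies of each $H$ remain unrevealed. Each of these is independently either kept whole, with probability $(1+o(1))p^{|H|}$, or discarded whole.

The component counts therefore receive binomial summands that are independent across $H$, with variances $\Theta(Np^{|H|})\to\infty$. By the de Moivre–Laplace local limit theorem, such a binomial and its shift by $O(1)$ standard deviations can be coupled to agree with probability $\Omega(1)$. There are $O(1)$ patterns, so with probability $\Omega(1)$ the noise cancels all the differences in (6). The two samples are then isomorphic, which is the required contradiction. $\square$

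## 6. CONCLUSIONS

For a fixed number of networks and an accurate matching oracle, we have determined the crawling cost of the average degree, the average clustering coefficient, and the hardest $q$-step statistic, up to constant factors. Among stable parameters of bounded-degree graphs, exactly the local ones allow a polynomial saving for every number of networks. Average distances and diameters can remain hidden after almost all accounts have been crawled.

The lower bounds also hold for any practical oracle whose answers can be simulated from the accurate one. The upper bounds require accurate matching and uniform access to accounts, and we have not optimized their dependence on $g$, $q$ and $\epsilon$. Tight bounds for graph metrics under false matches, or under random-walk access alone, remain to be found.
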